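\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\II}{\mathrm{II}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Local and Global Optimization for Intrinsic Least Squares on Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a weighted sum of squared geodesic distances along the edges of a graph, some of whose vertices are fixed at data points on a compact connected Riemannian manifold $\M$. This non-convex problem includes Fr\'echet means, interpolation and Tikhonov denoising. We determine when it can be solved up to a constant factor for arbitrary graphs, positive weights and data. If $\M$ is simply connected, one Laplacian system and a random retraction achieve, in expectation, a factor depending only on $\M$. Otherwise every constant factor is NP-hard. For homogeneous $\M$, we give a necessary and sufficient condition for all local minima to be within a constant factor of the global minimum. If $\M$ is isotropy irreducible, with Einstein constant $\kappa$ and first Laplace eigenvalue $\lambda_1$, the condition is $\lambda_1<2\kappa$. On the sphere $\Sph^d$ with $d\ge3$, every local minimum is within a factor $1+4/d+O(d^{-2})$ of optimal. A descent method comes arbitrarily close to this factor in polynomially many steps, while the factor $1+c_0/d$ is NP-hard for an absolute constant $c_0>0$. Our algorithms use real arithmetic and evaluations of fixed maps attached to $\M$.
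\end{abstract}

\section{Introduction}

Least squares is a basic way to turn data into an estimate. When the data are directions, rotations, subspaces or shapes, the residuals are geodesic distances on a manifold $\M$. Given a finite graph $(V,E)$, weights $w_{ij}>0$, and data $y_a\in\M$ at a set of \emph{anchors} $A\subset V$, the \emph{intrinsic least squares} problem is
\begin{equation}\label{eq:problem}
f^*=\min\Big\{f(\theta)=\sum_{ij\in E}w_{ij}\,\rho^2(\theta_i,\theta_j)\ :\ \theta\in\M^V,\ \theta_a=y_a\text{ for }a\in A\Big\},
\end{equation}
where $\rho$ is the geodesic distance. A star with anchored leaves gives the Fr\'echet mean. A grid with one anchor attached to each pixel gives Tikhonov denoising. Other graphs give smoothing of time series, inpainting and consensus.

On a compact manifold this problem is not convex. \citet{Lin} point out how hard it is to verify convexity on manifolds, and they design a proximal method that can be run without doing so. For a non-convex objective their guarantee is stationarity. Their experiment on intrinsic means, with uniform data on $\Sph^{99}$, lies outside the range in which they verify convexity. Two questions arise. Can an efficient method approach $f^*$ when nothing is known about the data? Is it enough to find a local minimum?

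We answer the first question for every compact manifold and the second for every compact homogeneous space, up to factors that depend only on $\M$.
\begin{enumerate}
\item A constant factor can be achieved efficiently if $\M$ is simply connected, and is NP-hard otherwise (Theorem~\ref{thm:topology}).
\item On a homogeneous space, all local minima are within a constant factor of $f^*$ if and only if $\M$ carries vector fields that shorten every tangent vector in mean square (Theorem~\ref{thm:homog}). On an isotropy irreducible space this is the inequality $\lambda_1<2\kappa$.
\item On $\Sph^d$ with $d\ge3$, the worst ratio of a local minimum to $f^*$ is $1+\Theta(1/d)$, and improving on the order $1/d$ is NP-hard (Theorem~\ref{thm:sphere}).
\end{enumerate}

Compact homogeneous spaces therefore fall into three classes. On $SO(3)$ and real Grassmannians, every constant factor is NP-hard. On $\Sph^2$ and complex projective spaces, a constant factor is achievable but local minima can be arbitrarily bad. On $\Sph^3$, higher spheres and $SU(n)$, every local minimum is within a constant factor.

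The main idea behind the positive results on local minima is to replace each edge by a geodesic segment. This removes the singularities of $\rho^2$ at the cut locus. We then test the second variation with vector fields that depend on an unknown global minimizer and vanish wherever the two solutions agree, in particular at the data.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} gives the general theorems and algorithms. Section~\ref{sec:examples} applies them to spheres, symmetric spaces and Stiefel manifolds. The longer proofs are in the Appendix.

\section{Related work}\label{sec:related}

\citet{Afsari} and \citet{ATV} prove uniqueness of the Fr\'echet mean and convergence of gradient descent for data in a sufficiently small ball. \citet{EHW} compute spherical means by branch and bound, and \citet{MNW} certify means in orbit spaces by semidefinite programming. For denoising, \citet{WDS} prove global convergence in Hadamard spaces, where the objective is convex. Our results allow any graph and any data on a compact manifold.

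The closest landscape results concern chordal costs. \citet{MTG} prove almost global consensus on $\Sph^d$ for $d\ge2$, and \citet{Markdahl} shows that a nontrivial fundamental group produces spurious stable states. There are no data in those problems. \citet{MB} treat orthogonal synchronization on general graphs, with error bounds that depend on the noise and the connectivity. \citet{MMMO} show that local optima of a quadratic form on a product of $d$-spheres have error at most an $O(1/d)$ fraction of the range of its semidefinite relaxation. Our bounds are relative to $f^*$, which can be arbitrarily small compared with the range of $f$. To our knowledge, neither such bounds for \eqref{eq:problem} nor a characterization of the manifolds that admit them was known.

Several of our tools come from harmonic maps. Averaging the second variation over a family of fields is the method of \citet{Leung}, \citet{SchU}, \citet{HW} and \citet{Ohnita}. \citet{ER} study the related moment stability of stochastic flows. Our local bounds turn this method into a comparison with an arbitrary competitor. Our rounding step is a direct discrete version of the projection argument of \citet{HL}. Our construction of bad local minima uses the smoothing kernel of \citet{BIK} and the localization principle of \citet{KS}.

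\citet{ABSS} use exact covers to prove inapproximability for codes and lattices. We carry that idea over to fundamental groups. \citet{BGM} prove a hardness result of a similar flavor for Lipschitz maps of nonzero degree.

\section{Intrinsic least squares on manifolds}\label{sec:main}

Throughout, $\M$ is a fixed compact connected Riemannian manifold without boundary, of positive dimension, isometrically embedded in $\R^N$. Its injectivity radius is $i_0$. Closed curves shorter than $2i_0$ lie in a ball of radius less than $i_0$, so they are contractible. Graphs may have parallel edges, and a feasible $\theta$ is called a \emph{configuration}. Constants may depend on $\M$ but never on the instance.

Algorithms use real arithmetic and uniform random numbers. They evaluate fixed maps attached to $\M$ at unit cost: exponential maps, minimizing geodesics, distances and their derivatives, and the retraction $P$ below. Hardness statements refer to the usual Turing model.

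\subsection{Convex relaxation and the fundamental group}

We use the following result of \citet[Lemma 6.1]{HL}. Suppose $\M$ is simply connected, and let $\Omega\subset\R^N$ be an open ball containing $\M$. There is a compact Lipschitz polyhedron $Y$ of dimension at most $N-3$, disjoint from $\M$, and a locally Lipschitz map $P:\Omega\setminus Y\to\M$ with
\[
P|_\M=\id,\qquad\int_\Omega|dP|^2<\infty .
\]
Fix $\delta>0$ such that the closed $2\delta$-neighborhood of $\M$ lies in $\Omega\setminus Y$. Put $\chi(x)=\min\{1,\operatorname{dist}(x,\M)/\delta\}$.

\begin{algorithm}
\caption{$\mathcal A_1$: Relaxation and Rounding}
Minimize $\sum w_{ij}|x_i-x_j|^2$ over $x_i\in\R^N$ with $x_a=y_a$, by solving the Laplacian system. Send components without anchors to a point of $\M$\;
Draw $b$ uniformly from the ball of radius $\delta$ about $0\in\R^N$\;
Output $\theta_i=P(x_i-\chi(x_i)b)$\;
\end{algorithm}

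\begin{theorem}\label{thm:topology}
(a) If $\M$ is simply connected, the output of $\mathcal A_1$ is almost surely a configuration, and $\mathbb E f(\theta)\le C_\M f^*$ for every instance.

(b) If $\M$ is not simply connected, then for every $C\ge1$ it is NP-hard to approximate $f^*$ within the factor $C$. This holds for rational weights and data in a fixed finite subset of $\M$ that depends on $C$.
\end{theorem}

\begin{proof}[Proof of (a)]
The relaxed value is at most $f^*$, and the $x_i$ lie in the convex hull of $\M$. Rounding does not move the anchors. For an edge $ij$, let $x(t)=(1-t)x_i+tx_j$ and consider the curve $t\mapsto P(x(t)-\chi(x(t))b)$. The differences $x(t)-y$ with $y\in Y$ form a null set, so the curve is defined and Lipschitz for almost every $b$.

Where $\operatorname{dist}(x(t),\M)\le\delta$, its speed is at most $C|x_i-x_j|$. Elsewhere its speed is at most $|dP(x(t)-b)|\,|x_i-x_j|$ for almost every $(t,b)$. By Cauchy--Schwarz and Fubini,
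\[
\mathbb E\rho^2(\theta_i,\theta_j)\le C\Big(1+\delta^{-N}\int_\Omega|dP|^2\Big)|x_i-x_j|^2 .
\]
Now sum over the edges with their weights.
\end{proof}

Part (b) is proved in Section~\ref{app:hard}.

\subsection{Certificates for local minima}

\begin{definition}
The \emph{local ratio} $r(\M)\in[1,\infty]$ is the infimum of the numbers $r\ge1$ such that $f(\theta)\le rf^*$ for every instance of \eqref{eq:problem} and every local minimizer $\theta$.
\end{definition}

Replace each edge $ij$ by an interval of length $1/w_{ij}$, obtaining a metric graph $\Gamma$. For a Lipschitz map $u:\Gamma\to\M$, Cauchy--Schwarz gives
\begin{equation}\label{eq:lift}
\mathcal E(u):=\int_\Gamma|u'|^2\ \ge\ f(u|_V).
\end{equation}
Equality holds if $u$ is a minimizing geodesic of constant speed on each edge. We then call $u$ a \emph{geodesic extension} of $u|_V$.

Let $\xi$ be a Lipschitz vector field along $u$, with covariant derivative $D\xi$. Write $I(\xi)=|D\xi|^2-\ip{R(\xi,u')u'}{\xi}$, where $R$ is the curvature tensor. The variation formulas give
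\begin{equation}\label{eq:variation}
\mathcal E(\exp_u t\xi)=\mathcal E(u)+2t\int\ip{u'}{D\xi}+t^2\int I(\xi)+o(t^2).
\end{equation}

\begin{definition}
An \emph{$r$-certificate} is a finite family of Lipschitz maps $\xi_0,\dots,\xi_m:\M\times\M\to\R^N$, with $\xi_k(p,q)\in T_p\M$ and $\xi_k(p,p)=0$, that has the following property. For any smooth curves $u,v$ on a common interval, the fields $\xi_k=\xi_k(u,v)$ along $u$ satisfy, almost everywhere,
\begin{equation}\label{eq:cert}
|u'|^2+\ip{u'}{D\xi_0}+\sum_{k=1}^mI(\xi_k)\le r|v'|^2 .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:cert}
If $\M$ has an $r$-certificate with $r\ge1$, then $r(\M)\le r$.
\end{proposition}

\begin{proof}
Let $u$ and $v$ be geodesic extensions of a local minimizer $\theta$ and a global minimizer. The fields $\xi_k(u,v)$ are Lipschitz on $\Gamma$ and vanish at the anchors. By \eqref{eq:lift} and local minimality, $\mathcal E(\exp_ut\xi_k)\ge f(\theta)=\mathcal E(u)$ for small $|t|$. So \eqref{eq:variation} gives $\int\ip{u'}{D\xi_0}=0$ and $\int I(\xi_k)\ge0$. Integrating \eqref{eq:cert} yields $f(\theta)\le rf^*$.
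\end{proof}

To a smooth vector field $X$ on $\M$ we attach two quadratic forms on tangent vectors:
\[
S_X(a)=\ip{\nabla_aX}{a},\qquad Q_X(a)=|\nabla_aX|^2-\ip{R(X,a)a}{X}.
\]
If $\II$ is the second fundamental form and $d_aX$ is the derivative in $\R^N$, the Gauss equation gives
\begin{equation}\label{eq:gauss}
Q_X(a)=|d_aX|^2-\ip{\II(a,a)}{\II(X,X)}.
\end{equation}

\begin{definition}
$\M$ is \emph{mean-square contracting} if there are smooth vector fields $X_0,\dots,X_m$ such that $S_{X_0}+\sum_{k\ge1}Q_{X_k}$ is negative definite on every tangent space.
\end{definition}

Recall that $\M$ is \emph{homogeneous} if its isometry group is transitive. It is \emph{isotropy irreducible} if, in addition, the stabilizer of a point acts irreducibly on the tangent space. In that case $\mathrm{Ric}=\kappa g$ for a constant $\kappa$.

\begin{theorem}\label{thm:homog}
For a compact connected homogeneous space $\M$, the following are equivalent:
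\begin{enumerate}
\item[(i)] $r(\M)<\infty$;
\item[(ii)] $\M$ is mean-square contracting;
\item[(iii)] $\M$ has an $r$-certificate for some $r\ge1$.
\end{enumerate}
If $\M$ is isotropy irreducible, they hold if and only if the first nonzero eigenvalue of the Laplacian satisfies $\lambda_1<2\kappa$.
\end{theorem}

Proposition~\ref{prop:cert} shows that (iii) implies (i). We prove here that (ii) implies (iii). The rest is in Section~\ref{app:converse}.

\begin{proof}[Proof that (ii) implies (iii)]
After rescaling the fields, we may assume $S_{X_0}(a)+\sum_{k\ge1}Q_{X_k}(a)\le-2|a|^2$. We will make all the fields vanish at a prescribed point without changing this sum.

Let $K$ be a Killing field. Then $\nabla K$ is skew, so $S_K=0$. Along a geodesic $u$ with $u'(0)=a$ we have $D^2K=-R(K,u')u'$, and $\ip{\nabla_ZK}{u'}=-\ip{Z}{DK}$ for every field $Z$. Differentiating the last identity gives
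\[
S_{\nabla_ZK}(a)=-\ip{\nabla_aZ}{\nabla_aK}+\ip{R(K,a)a}{Z}.
\]
With $Z=2X-K$, this becomes
\begin{equation}\label{eq:killing}
Q_{X-K}=Q_X+S_{\nabla_{2X-K}K}.
\end{equation}

By homogeneity, evaluation at $q$ maps the finite-dimensional space of Killing fields onto $T_q\M$. Its Moore--Penrose inverse $\mathcal K_q$ is smooth in $q$. For $k\ge1$ put $K_k^q=\mathcal K_q(X_k(q))$ and $Y_k^q=X_k-K_k^q$. Also put
\[
Z^q=X_0-\sum_{k\ge1}\nabla_{2X_k-K_k^q}K_k^q,\qquad Y_0^q=Z^q-\mathcal K_q(Z^q(q)).
\]
Every $Y_k^q$ vanishes at $q$, and \eqref{eq:killing} gives
\[
S_{Y_0^q}+\sum_{k\ge1}Q_{Y_k^q}=S_{X_0}+\sum_{k\ge1}Q_{X_k}.
\]
Set $\xi_k(p,q)=Y_k^q(p)$. These maps are smooth on a compact set, so $D\xi_k=\nabla_{u'}Y_k^v+O(|v'|)$. The left side of \eqref{eq:cert} is therefore at most
\[
-|u'|^2+C|u'||v'|+C|v'|^2\le(C+C^2/4)|v'|^2.\qedhere
\]
\end{proof}

\subsection{The descent algorithm}

Stationarity alone gives no guarantee. A long cycle spread evenly along a great circle is stationary, although $f^*=0$. An approximate second-order test is enough.

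Fix an integer $L\ge2\operatorname{diam}(\M)/i_0$. Subdivide each edge into $L$ edges of weight $\hat w=Lw$, and call the new objective $\hat f$. This does not change $\Gamma$. Given $\theta$ with $f(\theta)>0$, let $\hat\theta$ be the restriction of a geodesic extension to the subdivided graph. For tangent vectors $\zeta=(\zeta_i)$ at $\hat\theta$ that vanish at the anchors, define
\[
F(\zeta)=\frac{\hat f(\exp_{\hat\theta}\zeta)}{f(\theta)},\qquad
\|\zeta\|^2=\sum_i|\zeta_i|^2+\frac1{f(\theta)}\sum_{ij}\hat w_{ij}|\zeta_i-\zeta_j|^2 .
\]

\begin{algorithm}
\caption{$\mathcal A_2$: Second-Order Descent}
Input $\tau\in(0,1)$, and let $\theta$ be the output of $\mathcal A_1$\;
\While{\rm $f(\theta)>0$ and some unit $\zeta$ has $|F'(0)\zeta|>\tau$ or $F''(0)[\zeta,\zeta]<-\tau$}{
Choose the sign of $\zeta$ so that $F'(0)\zeta\le0$\;
Starting from $t=1$, halve $t$ until $F(t\zeta)\le1-\tau t^2/4$\;
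Replace $\theta$ by the restriction of $\exp_{\hat\theta}(t\zeta)$ to $V$\;}
Output $\theta$\;
\end{algorithm}

Write $s=|V|+|E|$. The test in each iteration needs one linear system and one test of positive semidefiniteness, both of size $O(s)$.

\begin{theorem}\label{thm:alg}
Suppose $\M$ has an $r$-certificate. Then $\M$ is simply connected. For $\varepsilon\in(0,1)$ and $\tau=c\varepsilon/s$, Algorithm $\mathcal A_2$ returns $\theta$ with $f(\theta)\le(1+\varepsilon)rf^*$ after $O((s/\varepsilon)^3)$ iterations in expectation. Here $c>0$ and the implied constant depend only on $\M$ and the certificate.
\end{theorem}

The proof is in Section~\ref{app:alg}. The iteration bound is independent of the weights and the data.

\section{Examples}\label{sec:examples}

\subsection{Means and denoising on spheres}

On $\Sph^d$ we have $\lambda_1=d$ and $\kappa=d-1$. By Theorem~\ref{thm:homog}, $r(\Sph^d)$ is finite exactly when $d\ge3$. A more careful certificate gives its order.

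\begin{theorem}\label{thm:sphere}
Let $d\ge3$ and $\beta=2\sqrt{1-2/d}-1$. Then $\Sph^d$ has a $\beta^{-2}$-certificate, and
\[
1+\frac1{10d}\ \le\ r(\Sph^d)\ \le\ \beta^{-2}=1+\frac4d+O(d^{-2}).
\]
There is an absolute constant $c_0>0$ such that, for each fixed $d\ge3$, approximating $f^*$ within $1+c_0/d$ is NP-hard for rational data and weights.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Note that $0<\beta<1$. For curves $u,v$, write $c=\ip uv$ and $\phi=|u-v|$, so $\phi^2=2(1-c)$. With $e_1,\dots,e_{d+1}$ the standard basis, let
\[
\eta_0=v-cu,\qquad\eta_k=\phi\,(e_k-\ip{e_k}{u}u).
\]
Then $\ip{u'}{D\eta_0}=\ip{u'}{v'}-c|u'|^2$ and $D\eta_k=\phi'(e_k-\ip{e_k}uu)-\phi\ip{e_k}uu'$. As in \citet{SchU},
\[
\sum_{k\ge1}I(\eta_k)=d\,\phi'^2-(d-2)\phi^2|u'|^2
=d\Big(\phi'^2-\frac{(1+\beta)^2}2(1-c)|u'|^2\Big).
\]
Expanding gives the identity
\begin{multline}\label{eq:identity}
|v'|^2-\beta^2|u'|^2-2\beta\ip{u'}{D\eta_0}-\frac{2\beta}{d(1+\beta)}\sum_{k\ge1}I(\eta_k)\\
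=|v'-\beta u'|^2+\beta(1-\beta)(1+c)|u'|^2-\frac{2\beta}{1+\beta}\phi'^2 .
\end{multline}

We claim that the right side is nonnegative almost everywhere. On the set where $u=v$, we have $\phi'=0$ almost everywhere. Elsewhere let $e=(v-u)/\phi$. Since $u'\perp u$ and $\ip eu^2=(1-c)/2$, we have $2\ip e{u'}^2\le(1+c)|u'|^2$. Moreover
\[
\phi'=\ip e{v'-\beta u'}-(1-\beta)\ip e{u'},
\]
so Cauchy--Schwarz gives
\[
\phi'^2\le\frac{1+\beta}{2\beta}\Big(|v'-\beta u'|^2+2\beta(1-\beta)\ip e{u'}^2\Big).
\]
This proves the claim. Dividing \eqref{eq:identity} by $\beta^2$ shows that positive multiples of the $\eta_k$ form a $\beta^{-2}$-certificate.
\end{proof}

The two lower bounds are proved in Section~\ref{app:sphere}.

\begin{remark}
For $d=99$ the upper bound is below $1.042$. Thus in the intrinsic mean experiment of \citet{Lin}, every local minimum is within $4.2\%$ of the optimal value, whatever the sample. The same holds for every problem \eqref{eq:problem} on that sphere.
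\end{remark}

\subsection{Symmetric spaces and Stiefel manifolds}

Let $\mathrm{St}(k,n)=\{U\in\R^{n\times k}:U^TU=I\}$, with $1\le k<n$, carry the metric induced by the Frobenius norm.

\begin{corollary}
(a) A compact connected symmetric space has finite local ratio if and only if it is a Riemannian product of spaces from the following list, each with any scaling:
\begin{gather*}
\Sph^d\ (d\ge3),\quad SU(n),\quad Sp(n),\quad SU(2n)/Sp(n),\\
Sp(k+l)/(Sp(k)\times Sp(l)),\quad E_6/F_4,\quad F_4/\mathrm{Spin}(9).
\end{gather*}
(b) $r(\mathrm{St}(k,n))<\infty$ if and only if $n\ge k+3$.
\end{corollary}

\begin{proof}
A mean-square contracting manifold admits no nonconstant smooth map from a closed manifold that minimizes energy in its homotopy class. Indeed, for such a map the trace of the pullback of $S_{X_0}$ integrates to zero, and that of each $Q_{X_k}$ has nonnegative integral. Such a map exists if $\pi_1\ne0$, namely a shortest noncontractible closed geodesic. One also exists if $\pi_2\ne0$ \citep{SaU}. By Theorem~\ref{thm:homog}, a homogeneous space with finite local ratio therefore has $\pi_1=\pi_2=0$.

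(a) A simply connected compact symmetric space is a product of irreducible ones. On a product the objective splits as a sum, so $r(\M_1\times\M_2)=\max\{r(\M_1),r(\M_2)\}$. The simply connected irreducible compact symmetric spaces with $\lambda_1<2\kappa$ are exactly those listed \citep{HW,Ohnita}.

(b) We have $\pi_1\ne0$ for $n=k+1$ and $\pi_2\ne0$ for $n=k+2$. For larger $n$, use the fields $X_G(U)=G-UG^TU$ of \citet{MB}, with $G$ ranging over the standard basis of $\R^{n\times k}$. Here $\II(a,a)=-Ua^Ta$, and
\[
\sum_G|d_aX_G|^2=2k|a|^2,\qquad\sum_GX_G^TX_G=(n+k-2)I .
\]
By \eqref{eq:gauss}, $\sum_GQ_{X_G}(a)=-(n-k-2)|a|^2$.
\end{proof}

Real Grassmannians and the groups $SO(n)$ fall under Theorem~\ref{thm:topology}(b). Complex Grassmannians, including planar shape spaces, fall under Theorem~\ref{thm:topology}(a) but have infinite local ratio. So do $G_2$ and $\mathrm{Spin}(n)$ for $n\ge7$. These groups have $\pi_1=\pi_2=0$, so the two topological obstructions do not account for all bad local minima.

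\section{Conclusion and Discussion}

For intrinsic least squares on a compact manifold, the fundamental group decides whether a constant factor is attainable. On homogeneous spaces, mean-square contraction decides whether every local minimum attains one. Both are properties of the manifold, so they can be checked once, before any data are seen.

Our guarantees concern objective values rather than distances to a minimizer, and they do not cover other losses such as the one used in matrix completion. We leave open the exact value of $r(\Sph^d)$, good explicit constants for the other symmetric spaces, and the characterization of finite local ratio without homogeneity.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:topology}(b)}\label{app:hard}

The first lemma says that a fine grid of bounded energy cannot span a noncontractible loop.

\begin{lemma}\label{lem:fill}
For every $T>0$ there is $n_0$ with the following property. Map the vertices of a grid of $n\times n$ unit squares, $n\ge n_0$, into $\M$, and extend along the edges by minimizing geodesics. Suppose the squared edge lengths sum to at most $T$, and each outer boundary edge has length at most $Tn^{-1/2}$. Then the outer boundary loop is contractible.
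\end{lemma}

\begin{proof}
Call a unit square \emph{bad} if its boundary loop is not contractible. Its perimeter is then at least $2i_0$, so its squared edge lengths sum to at least $i_0^2$. Hence there are at most $b=2T/i_0^2$ bad squares.

Fix a bad square. For $1\le j\le J$, let $R_j$ be the concentric square of side $2j-1$, intersected with the grid. Its boundary has at most $8j$ edges. Let $l_j$ be the total image length of those not on the outer boundary. These edge sets are disjoint for different $j$, so $\sum_jl_j^2/(8j)\le T$. Some $\partial R_j$ therefore has image length at most
\[
\sqrt{8T/\log J}+8JTn^{-1/2}.
\]
Choose $J$ and then $n_0$ so that this is less than $i_0/(b+1)$.

Select one such rectangle for each bad square, and keep those that are maximal under inclusion. If two of them meet, their boundaries meet. So in each component of their union, the rectangle boundaries form a connected graph. Its image has length less than $i_0$, and thus lies in a ball homeomorphic to a Euclidean space. By Tietze's theorem, the map extends from this graph over the component. Every square outside the union can also be filled, since it is not bad. These extensions agree on overlaps and leave the outer boundary unchanged.
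\end{proof}

The second lemma is a bounded-degree form of the reduction of \citet{LY}.

\begin{lemma}\label{lem:cover}
For every $K\ge1$ there is an integer $B$ for which the following is NP-hard. Given an integer $k$ and an indexed family $\mathcal F$ of subsets of $U$, where $|U|\le Bk$ and each element lies in between $1$ and $B$ sets, distinguish between two cases: some $k$ sets partition $U$, or every cover uses at least $Kk$ sets.
\end{lemma}

\begin{proof}
We use the hardness of regular label cover \citep{Raz,Feige}, with vertices duplicated to equalize the degrees on the two sides. For every $\eta>0$ there are a degree $D$ and a finite alphabet $\Sigma$ with the following property. Consider $D$-regular bipartite graphs with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(v,w)$. An edge is satisfied if $\pi_e$ sends the label of $v$ to the label of $w$. It is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most an $\eta$ fraction.

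Let $k$ be the number of vertices, and let $U$ consist of the pairs $(e,z)$ with $z\in\{0,1\}^\Sigma$. For left vertices $v$, right vertices $w$ and labels $a$, take the sets
\[
\{(e,z):v\in e,\ z_{\pi_e(a)}=0\},\qquad\{(e,z):w\in e,\ z_a=1\}.
\]
The size bounds hold with $B$ depending only on $D$ and $\Sigma$. A satisfying labeling gives a partition into $k$ sets.

A cover gives each vertex a list of labels. Every edge has a satisfying pair in its two lists. Otherwise $(e,z)$ is uncovered, where $z$ indicates the image of the left list under $\pi_e$. If the cover has fewer than $Kk$ sets, at least half the edges have both lists of size at most $4K$. Random choices from the lists then satisfy at least a $1/(32K^2)$ fraction in expectation. Take $\eta$ smaller than this.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topology}(b)]
Fix a noncontractible loop $\gamma:[0,1]\to\M$ of constant speed $\ell$, based at $p$. Take an instance from Lemma~\ref{lem:cover}. Set
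\[
\omega=B^{-3},\qquad T=\max\{i_0^2/\omega,\ i_0\sqrt B+\ell\},
\]
and fix an integer $L>\max\{2,n_0(T),\ell/i_0\}$. Build the following graph.
\begin{itemize}
\item For each $Z\in\mathcal F$, create a cycle with $L$ edges of weight $L$ through a common anchor at $p$.
\item For each element of $U$, lying in sets $Z_1,\dots,Z_b$, create a grid of side $n=bL$ with edge weights $\omega$. Identify its bottom vertices with those along the concatenation of the $b$ cycles. Anchor its top vertices at $\gamma(j/n)$, $0\le j\le n$, and its left and right sides at $p$.
\end{itemize}
The graph has polynomial size, and the data lie in a finite set depending only on $K$ and $\M$.

Suppose $k$ sets partition $U$. Map their cycles along $\gamma$, and all other cycles to $p$. This costs at most $k\ell^2$. Give a grid the coordinates $(x,t)\in[0,1]^2$. Its bottom side is mapped by $\gamma(\psi(x))$, where $\psi$ is a $b$-Lipschitz ramp from $0$ to $1$. Extend by $\gamma((1-t)\psi(x)+tx)$. Each of the at most $4n^2$ edges has length at most $b\ell/n$. Hence
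\[
f^*\le k\ell^2+4\omega B^2\ell^2|U|\le5k\ell^2 .
\]

Now take any configuration. Call a set \emph{heavy} if its cycle costs at least $i_0^2$. Any other cycle has length less than $i_0$, so it is contractible, and its edges are shorter than $i_0/\sqrt L$.

Suppose an element lies in no heavy set. The boundary of its grid is then homotopic to $\gamma$ up to orientation, and its boundary edges have length at most $Tn^{-1/2}$. By Lemma~\ref{lem:fill}, the grid costs more than $\omega T\ge i_0^2$. The heavy sets, together with one set for each remaining element, thus form a cover of size at most $f(\theta)/i_0^2$.

In the second case of Lemma~\ref{lem:cover} we obtain $f^*\ge Kki_0^2$. The gap $Ki_0^2/(5\ell^2)$ can be made arbitrarily large.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:homog}}\label{app:converse}

Let $\mu$ be the normalized volume and $G$ the compact isometry group. In this section $\|\cdot\|$ is the $L^2(\mu)$ norm, and we identify quadratic forms with self-adjoint operators. Let $\mathcal V$ be the finite-dimensional space of $G$-invariant fields of quadratic forms. The $G$-averages $\bar B$ of the forms $B=S_{X_0}+\sum Q_{X_k}$ make up a convex cone $\mathcal C\subset\mathcal V$.

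Each average is a uniform limit of finite convex combinations of translates of $B$, and these combinations have the same form as $B$. Hence $\M$ is mean-square contracting if and only if $\mathcal C$ contains a negative definite element.

\paragraph{The spectral criterion.} If $\M$ is isotropy irreducible, then $\mathcal V=\R g$ and $\bar B=(\dim\M)^{-1}(\int\tr B\,d\mu)\,g$. Since $\int\tr S_X\,d\mu=\int\operatorname{div}X\,d\mu=0$, condition (ii) holds exactly when
\[
\int\big(|\nabla X|^2-\kappa|X|^2\big)\,d\mu<0
\]
for some field $X$. By \citet{Smith}, a closed Einstein manifold has such a field if and only if $\lambda_1<2\kappa$.

\medskip
It remains to prove that (i) implies (ii) for every homogeneous $\M$. Assume (ii) fails, and fix $\varepsilon>0$. We construct a denoising instance with $f^*\le\varepsilon\operatorname{diam}^2(\M)$ and a local minimum of value at least $1/2$.

\paragraph{Step 1: separation.} The cone $\mathcal C$ misses the open cone of negative definite elements of $\mathcal V$. So there is a nonzero $\sigma\in\mathcal V$ whose trace pairing is nonnegative on $\mathcal C$ and nonpositive on negative semidefinite elements. Pairing with the negative part of $\sigma$ shows that $\sigma\succeq0$. By invariance, $\tr(\sigma\bar B)=\int\tr(\sigma B)\,d\mu$.

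Normalize $\tr\sigma=1$ and add a small positive multiple of the identity. Since $\int\tr S_X\,d\mu=0$ and $\tr Q_X\ge-C|X|^2$, we obtain an invariant $\sigma\succ0$ with $\tr\sigma\ge1$ and
\begin{equation}\label{eq:stable}
\int\tr(\sigma S_X)\,d\mu=0,\qquad\int\tr(\sigma Q_X)\,d\mu\ge-\frac\varepsilon2\|X\|^2
\end{equation}
for all smooth fields $X$. By density this holds for $H^1$ fields.

Let $\tilde g(a,b)=\ip{\sigma^{-1}a}b$. This metric is invariant, so its normalized volume is also $\mu$. For $v\in H^1(\M;\R^N)$ define
\[
\mathcal D(v)=\int|dv|_{\tilde g}^2\,d\mu,\qquad J(v)=\mathcal D(v)+\varepsilon\|v-\id\|^2 .
\]
Then $J(\id)=\tr\sigma\ge1$.

\paragraph{Step 2: a strict local minimum in $L^2$.} We claim that for some $\delta_0>0$,
\begin{equation}\label{eq:well}
J(v)>J(\id)\quad\text{for all $\M$-valued $v\in H^1$ with }0<\|v-\id\|\le\delta_0 .
\end{equation}
Let $H=\Delta_{\tilde g}\id$. Integration by parts and the first relation in \eqref{eq:stable} show that $H$ is normal to $\M$. Hence $H=\sum_l\II(a_l,a_l)$ for any $\tilde g$-orthonormal frame $(a_l)$. For $p,q\in\M$ and $z=q-p$, the normal and tangential parts at $p$ satisfy $z^\perp=\frac12\II(z^\top,z^\top)+O(|z|^3)$, uniformly by compactness. With $z=v-\id$ we get
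\begin{align}
J(v)-J(\id)&=\mathcal D(z)-2\int\ip Hz\,d\mu+\varepsilon\|z\|^2\notag\\
&=\mathcal D(z)-\int\ip H{\II(z^\top,z^\top)}\,d\mu+\varepsilon\|z\|^2+O\Big(\int|z|^3d\mu\Big).\label{eq:expand}
\end{align}

Suppose $J(v_n)\le J(\id)$ and $0<t_n=\|z_n\|\to0$, where $z_n=v_n-\id$. The $z_n$ are uniformly bounded, so \eqref{eq:expand} gives $\mathcal D(z_n)\le Ct_n^2$. Along a subsequence, $z_n\to0$ almost everywhere, and $z_n/t_n\to X$ weakly in $H^1$ and strongly in $L^2$. Then $\|X\|=1$, and $X$ is tangent because $\int|z_n^\perp|\,d\mu\le Ct_n^2$.

Also $t_n^{-2}\int|z_n|^3d\mu\to0$, since $|z_n/t_n|^2$ converges in $L^1$. Divide \eqref{eq:expand} by $t_n^2$ and use lower semicontinuity and \eqref{eq:gauss}. The result is $\int\tr(\sigma Q_X)\,d\mu+\varepsilon\le0$, which contradicts \eqref{eq:stable}. This proves \eqref{eq:well}.

\paragraph{Step 3: a nonlocal energy.} Let $\tilde\rho$, $\log$ and the balls $B_h(p)$ refer to $\tilde g$, and put $k_h(p,q)=(h^2-\tilde\rho^2(p,q))_+$. By homogeneity, the numbers
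\[
m_h=\frac1{\dim\M}\int_{B_h(p)}\tilde\rho^2(p,q)\,d\mu(q),\qquad Z_h=\int k_h(p,q)\,d\mu(q)
\]
do not depend on $p$. As $h\to0$, normal coordinates give
\begin{equation}\label{eq:moments}
Z_h=(2+o(1))m_h,\qquad\int_{B_h(p)}\tilde g(\log_pq,e)^2\,d\mu(q)=(1+o(1))m_h,
\end{equation}
uniformly over $\tilde g$-unit vectors $e$. For bounded measurable $v$, define
\begin{align*}
\mathcal D_h(v)&=\frac1{m_h}\iint_{\tilde\rho(p,q)<h}|v(p)-v(q)|^2\,d\mu(p)\,d\mu(q),\\
T_hv(p)&=\frac1{Z_h}\int k_h(p,q)v(q)\,d\mu(q).
\end{align*}
Since $Z_h$ is constant, the $\tilde g$-gradient of $T_hv$ for scalar $v$ is
\[
\frac2{Z_h}\int_{B_h(p)}(v(q)-v(p))\log_pq\,d\mu(q).
\]
Pair it with a unit vector, and apply Cauchy--Schwarz and \eqref{eq:moments}. Summing over coordinates gives the first bound below, and Jensen's inequality gives the second:
\begin{equation}\label{eq:smooth}
\mathcal D(T_hv)\le(1+o(1))\mathcal D_h(v),\qquad\|T_hv-v\|^2\le Ch^2\mathcal D_h(v).
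\end{equation}
Both are uniform in $v$.

\paragraph{Step 4: the finite instance.} Partition $\M$ into finitely many cells $V_i$ of positive measure and $\rho$-diameter at most $h^2$, and choose $p_i\in V_i$. Create one free vertex for each cell. Join it to an anchor at $p_i$ with weight $\varepsilon\mu(V_i)$. Join distinct free vertices $i,j$ with weight
\[
w_{ij}=\frac2{m_h}(\mu\times\mu)\{(p,q)\in V_i\times V_j:\tilde\rho(p,q)<h\}
\]
whenever this is positive. Call the objective $f_h$, identify configurations with step functions, and let $\theta^0_i=p_i$.

Geodesic distance dominates Euclidean distance, so
\begin{equation}\label{eq:liminf}
f_h(\theta)\ge\mathcal D_h(\theta)+\varepsilon\|\theta-\theta^0\|^2 .
\end{equation}
For $(p,q)\in V_i\times V_j$ with $\tilde\rho(p,q)<h$, we have $\rho(p_i,p_j)=|\log_pq|+O(h^2)$. By \eqref{eq:moments}, $f_h(\theta^0)\to\tr\sigma=J(\id)$. Also $\theta^0\to\id$ uniformly.

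Let $\theta^h$ minimize $f_h$ over the compact set $\{\|\theta-\id\|\le\delta_0\}$, which contains $\theta^0$ for small $h$. By \eqref{eq:smooth} and \eqref{eq:liminf}, $T_h\theta^h$ is bounded in $H^1$. Along a sequence $h\to0$, both $T_h\theta^h$ and $\theta^h$ converge in $L^2$ to some $v\in H^1$. This limit is $\M$-valued, satisfies $\|v-\id\|\le\delta_0$, and has
\[
J(v)\le\liminf f_h(\theta^h)\le\limsup f_h(\theta^h)\le J(\id).
\]
By \eqref{eq:well}, $v=\id$. Far along the sequence the constraint is therefore inactive, so $\theta^h$ is a local minimizer of $f_h$, with value at least $1/2$.

Sending all free vertices to one point costs at most $\varepsilon\operatorname{diam}^2(\M)$. Since $\varepsilon$ was arbitrary, $r(\M)=\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

If $\M$ were not simply connected, we could integrate \eqref{eq:cert} with $u$ a shortest noncontractible closed geodesic and $v$ constant. The first variation would vanish and the second variations would be nonnegative, giving $\int|u'|^2\le0$. So $\M$ is simply connected and $\mathcal A_1$ applies. If $f^*=0$, it almost surely returns a minimizer. Assume from now on that $f^*>0$.

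Let $\|\zeta\|=1$ and $|t|\le i_0/8$. Adjacent points of $\hat\theta$ are within distance $i_0/2$. Hence the logarithm of $\exp_{\hat\theta_j}t\zeta_j$ at $\exp_{\hat\theta_i}t\zeta_i$ is a smooth $\R^N$-valued function of $(t,\hat\theta_i,\zeta_i,\hat\theta_j,\zeta_j)$ near a fixed compact set. It vanishes when $(\hat\theta_i,\zeta_i)=(\hat\theta_j,\zeta_j)$. This function and its first three $t$-derivatives are therefore $O(\rho(\hat\theta_i,\hat\theta_j)+|\zeta_i-\zeta_j|)$. Differentiating its squared norm and summing over the edges gives
\[
|\partial_t^2F(t\zeta)|+|\partial_t^3F(t\zeta)|\le C .
\]

By Taylor's formula, the line search accepts every $t\le c'\tau$, whichever test was violated. Restricting to $V$ does not increase the objective, by \eqref{eq:lift}. Each iteration thus multiplies $f$ by at most $1-c''\tau^3$. For the initial point, Theorem~\ref{thm:topology}(a) and Jensen's inequality give $\mathbb E\log(f/f^*)\le\log C_\M$. The expected number of iterations is therefore $O(\tau^{-3})$.

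At termination, let $u$ be the geodesic extension used by the algorithm, and let $v$ be one for a global minimizer. Let $\zeta^k$ be the restriction of $\xi_k(u,v)$ to the subdivided graph. The maps $\xi_k$ are bounded and Lipschitz, and $f^*\le f(\theta)$, so $\|\zeta^k\|^2\le Cs$.

By \eqref{eq:lift}, the function $t\mapsto\mathcal E(\exp_ut\xi_k)-f(\theta)F(t\zeta^k)$ is nonnegative and vanishes at $0$. Together with \eqref{eq:variation} and the stopping rule, this gives
\[
\int\ip{u'}{D\xi_0}\ge-C\tau\sqrt s\,f(\theta),\qquad\int I(\xi_k)\ge-C\tau s\,f(\theta).
\]
Integrating \eqref{eq:cert} yields $(1-C\tau s)f(\theta)\le rf^*$. It remains to choose $c$ small.\qed

\subsection{The lower bounds in Theorem~\ref{thm:sphere}}\label{app:sphere}

For $n\in\Sph^d$, let $b_1,\dots,b_d$ be an orthonormal basis of $n^\perp$. Anchors of unit weight at the points $\pm b_j$ contribute
\begin{equation}\label{eq:potential}
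\Psi_n(x)=\frac{d\pi^2}2+2\sum_j\arcsin^2\ip x{b_j}\ \ge\ \frac{d\pi^2}2+2\sin^2\delta,
\end{equation}
where $\delta=\rho(x,\{n,-n\})$. Equality holds at $x=\pm n$.

\paragraph{A suboptimal local minimum.} Take one free vertex and $f(x)=5\Psi_n(x)+\rho^2(x,y)$, where $\rho(y,n)=\pi/4$. Write $f_0=f-5d\pi^2/2$. On the cap of radius $\pi/6$ about $-n$, we have $f_0\ge49\pi^2/144$. On its boundary,
\[
f_0\ge\frac52+\frac{49\pi^2}{144}>\frac{81\pi^2}{144}=f_0(-n).
\]
So the cap contains a local minimizer. Since $f_0(n)=9\pi^2/144$,
\[
r(\Sph^d)\ge\frac{360d+49}{360d+9}\ge1+\frac1{10d}.
\]

\paragraph{Hardness.} In the first two coordinates, let $n_0=(1,0)$, $n_1=(\frac35,\frac45)$ and $n_2=(-\frac35,\frac45)$. Each $n_l^\perp$ has a rational orthonormal basis. The successive distances along $n_0,n_1,n_2,-n_0$ are $\alpha_1,\alpha_2,\alpha_1$, where
\[
\alpha_1=\arccos\tfrac35<\alpha_2=\arccos\tfrac7{25}<\tfrac\pi2 .
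\]
Take a Max-Cut instance with $m$ edges and optimum $k^*\ge m/2$. Replace each edge $ij$ by a path $i,i',j',j$ with unit weights. For each such path add the term
\[
W\big[\Psi_{n_0}(\theta_i)+\Psi_{n_1}(\theta_{i'})+\Psi_{n_2}(\theta_{j'})+\Psi_{n_0}(\theta_j)\big],
\]
where $W$ is a positive integer.

Call a configuration \emph{aligned} if every free vertex is at one of its two points $\pm n_l$. In an aligned configuration with $\theta_i=-\theta_j$, the least cost of the path is $2\alpha_1^2+\alpha_2^2$. If $\theta_i=\theta_j$, at least one angle must be replaced by its supplement, and the least cost is larger by $\Delta=\pi(\pi-2\alpha_2)>1$. The best aligned configuration therefore costs $mB-\Delta k^*$, where
\[
B=2\pi^2dW+2\alpha_1^2+\alpha_2^2+\Delta\le25dW .
\]

Round an arbitrary configuration to the nearest aligned one. Moving a vertex by $\delta\le\pi/2$ raises the cost of a path through it by at most $4\pi\delta$. By \eqref{eq:potential}, it lowers the corresponding added term by at least $8W\delta^2/\pi^2$. The net increase is at most $\pi^4/(2W)$, and each path has four vertices. Hence
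\[
0\le mB-\Delta k^*-f^*\le2\pi^4m/W .
\]

An estimate of $f^*$ within the factor $1+c_0/d$ thus determines $k^*$ up to $(2\pi^4/W+25c_0W)m$. Choose absolute constants $W$ and then $c_0$ so that this is below $m/200$. We obtain $k^*$ within one percent. Approximating Max-Cut within any factor below $17/16$ is NP-hard \citep{Hastad}, which completes the proof.\qed

\end{document}
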